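\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Efficiency versus Deficit in Deterministic\\ Multi-Item Auctions via a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $k$ identical items to $n$ buyers who have decreasing marginal utility and who hear of the auction only through one another. We study the worst-case efficiency of deterministic, strategy-proof, individually rational mechanisms that may leave items unsold. With one item, weak budget balance is known to force efficiency zero. We show that a second item removes this impossibility: for $k\ge2$, efficiency $\frac1k(n-1)^{-1/(k-1)}$ is attainable with no deficit on any network. If also $k\ge\ln n$, the best efficiency with no deficit is $\Theta(1/\log n)$. More generally, allow a fraction $1-\beta$ of the worst-case deficit of the VCG mechanism, and let $L=\min\{n,1/(1-\beta)\}$. Then the best efficiency is $\Theta\bigl(1/(1+k(L^{1/k}-1))\bigr)$, with absolute constants, whenever $\beta\le1-1/n$ or $k(k-1)\ge\ln n$. In the remaining cases with $k\ge2$, our lower bound has $k-1$ in place of $k$. These results strengthen the $\lfloor\sqrt k\rfloor/k$-efficient mechanism of Takanashi, Kawasaki, Todo, and Yokoo, which runs a deficit, and they replace an incorrect optimality claim made for it.
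\end{abstract}

\section{Introduction}

Suppose that a seller has several copies of a good but knows only a few of the people who want it. She must rely on those people to tell their friends. A buyer who does so brings in competitors, so he will keep quiet unless he is compensated. If the word passes along a long chain, everyone on the chain may require compensation, and the total can exceed what the sale brings in. The seller therefore has to choose between placing the goods well and keeping her budget. We ask how this choice depends on the number of goods.

The model is due to \citet{li2017}, who observe that the Vickrey--Clarke--Groves (VCG) mechanism is efficient but can run a large deficit. \citet{takanashi2019} begin the quantitative study. For one item, their $\alpha$-APG mechanism obtains a fraction $\alpha$ of the optimal surplus with a fraction $\alpha$ of the worst VCG deficit. For $k$ items and decreasing marginal utility, their generalized APG (GAPG) mechanism obtains a fraction $\lfloor\sqrt k\rfloor/k$, again with a deficit. They ask for a weakly budget balanced mechanism. \citet{liu2022} and \citet{fang2023} give such mechanisms, but their guarantees compare the outcome with the optimum over only part of the network. For one item this is unavoidable, since no deterministic truthful mechanism without a deficit secures a positive fraction of the optimal surplus \citep[Theorem 4]{xiao2023}. \citet{zhang2026} use randomization and a notion of approximate efficiency that allows an additive error. We know of no earlier deterministic truthful mechanism that has no deficit and secures a positive fraction of the optimal surplus on every network.

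We give such mechanisms for every $k\ge2$. All our results concern deterministic, strategy-proof, individually rational mechanisms, for $n$ buyers with decreasing marginal utility, when items may be left unsold. Allow a fraction $1-\beta$ of the worst VCG deficit, and put
\[
L=\min\Bigl\{n,\frac1{1-\beta}\Bigr\},\qquad \Phi_k(L)=1+k\bigl(L^{1/k}-1\bigr).
\]
Our main result, Theorem~\ref{th:main}, says that the best worst-case efficiency is $\Theta(1/\Phi_k(L))$ whenever $\beta\le1-1/n$ or $k(k-1)\ge\ln n$. Otherwise, for $k\ge2$, it lies between $\Omega(1/\Phi_{k-1}(n))$ and $O(1/\Phi_k(n))$, and we do not close this gap. Three consequences show the improvement.
\begin{itemize}
\item The linear trade-off for one item becomes a $k$-th power. For $\alpha\le1/k$, efficiency $\alpha$ is attainable with a fraction $k^{k-1}\alpha^k$ of the VCG deficit.
\item With no deficit at all, $k\ge2$ items suffice for efficiency $\frac1k(n-1)^{-1/(k-1)}$. If also $k\ge\ln n$, the best efficiency is $\Theta(1/\log n)$, and further items do not improve this order.
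\item For $n\ge2\sqrt k$, the GAPG mechanism can lose a fraction of order $1/\sqrt k$ of the VCG deficit. With a deficit of that order, we obtain efficiency $\Omega(1/\log k)$ instead of order $1/\sqrt k$.
\end{itemize}
\citet{takanashi2019} also claim that $\lfloor\sqrt k\rfloor/k$ is optimal among all strategy-proof mechanisms. Section~\ref{sec:many} explains why this claim fails. An upper bound on efficiency needs a restriction on the deficit.

Our mechanisms differ from the APG mechanisms in how they use the items. We let several buyers with geometrically increasing values keep their purchases. Only buyers whose values are far below the top must then be bought out, which is cheap. To avoid a deficit, the buyout must be backed by revenue that is actually collected, yet it must never fall when a buyer invites more people. We meet both requirements by tying it to the largest value that can be reached along a path of low bidders. For the upper bound, we find out how many items a buyer would get by keeping quiet, and then make her want no more than that number.

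Several ingredients come from earlier work. Critical buyers are from \citet{li2017}. The Aligned Path Graph and the form of our buyout are from \citet{takanashi2019}. Lemma~\ref{le:menu} is a version of the monotonicity conditions of \citet{li2020}, and our record buyers are a variant of the interruption agents of \citet{xiao2023}. Accepting a bid only when it beats an earlier one by a fixed factor, and compensating those displaced, is familiar from online allocation with cancellations \citep{constantin2008,babaioff2009}. Exponentially increasing prices are standard in online auctions \citep{awerbuch2003,bartal2003}, and an expression similar to $\Phi_k$ arises in $k$-search \citep{lorenz2009}. There the parameter is the range of possible values. Our values may be arbitrarily close to zero, and the parameter comes from the budget.

Section~2 sets out the model. Section~3 treats a small number of items. Section~4 proves the general upper bound, treats a large number of items, and combines the results. Section~5 lists what remains open. The proofs are in the Appendix.

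\section{Model}

There are a seller $s$ with $k$ identical items and a set $N=\{1,\dots,n\}$ of buyers, where $n\ge2$. Buyer $i$ has marginal values $v^*\ge v_{i,1}\ge\dots\ge v_{i,k}\ge0$ and a set $R_i\subseteq N\setminus\{i\}$ of neighbors. Her value for $x$ items is $V_i(x)=\sum_{l\le x}v_{i,l}$. She declares marginal values of the same form and a set $R'_i\subseteq R_i$ of neighbors whom she invites. The seller invites her own neighbors. A buyer is \emph{informed} if a directed path of invitations leads to her from $s$, and $I$ is the set of informed buyers.

A mechanism deterministically assigns to each buyer a number of items $f_i$ and a payment $p_i\in\mathbb R$. Her utility is $V_i(f_i)-p_i$. Feasibility requires $\sum_if_i\le k$. Uninformed buyers get nothing and pay nothing, and their declarations do not affect the outcome. A mechanism may depend on $n$ and $k$. Each property below must hold on every network.

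\begin{defi}
A mechanism is \emph{strategy-proof} if, whatever the others declare, each buyer maximizes her utility by declaring her true values and inviting all her neighbors. It is \emph{individually rational} if this utility is always nonnegative.
\end{defi}

Let $\OPT(S)$ be the sum of the $k$ largest marginal values of the buyers in $S$.

\begin{defi}
A mechanism is \emph{$\alpha$-efficient} if $\sum_iV_i(f_i)\ge\alpha\,\OPT(I)$ at every profile.
\end{defi}

\begin{defi}
For $\beta\in[0,1]$, a mechanism is \emph{$\beta$-WBB} if $\sum_ip_i\ge-(1-\beta)(n-1)kv^*$ at every profile. It is \emph{weakly budget balanced} (WBB) if it is $1$-WBB.
\end{defi}

The amount $(n-1)kv^*$ is the worst deficit of the VCG mechanism. For $k=1$ this is the normalization of \citet{takanashi2019}. We write $\alpha^*(n,k,\beta)$ for the supremum of those $\alpha$ for which some strategy-proof, individually rational, $\beta$-WBB mechanism is $\alpha$-efficient.

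Let $N_{-i}$ be the set of buyers reached from $s$ by a path that avoids $i$. Neither this set nor the question of whether $i$ is informed depends on her declaration. A buyer $j\ne i$ is \emph{critical} for an informed buyer $i$ if $i\notin N_{-j}$. The \emph{Aligned Path Graph} (APG) lists the informed buyers by their distance from $s$, with ties broken by index. Buyer $i$ cannot change which buyers precede her in this list, or their order.

\section{Mechanisms for few items}

We begin with two restrictions that explain why we need a second item and why we leave items unsold. The case $\beta=1$ of part (a) is due to \citet{xiao2023}, and the proof repeats their argument along a path.

\begin{prop}\label{pr:one}
Consider a strategy-proof, individually rational, $\alpha$-efficient mechanism.
\begin{itemize}
\item[(a)] If $k=1$ and the mechanism is $\beta$-WBB, then $\alpha\le1-\beta$.
\item[(b)] For any $k$, if the mechanism is WBB and allocates all $k$ items whenever $I\neq\emptyset$, then $\alpha=0$.
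\end{itemize}
\end{prop}
\begin{proof}
See Appendix A.1.
\end{proof}

Both of our mechanisms have the following form. In describing them, we use $v_{i,l}$ and $V_i$ for the declared values. Fix a largest quantity $q$. Each informed buyer $i$ faces prices $\pi_i(x)\ge0$ for certain positive quantities $x\le q$, including $q$ itself, and has a \emph{buyout level} $B_i\ge0$. She either buys some quantity $x$ at price $\pi_i(x)$, in which case she is a \emph{winner}, or takes no item and receives
\[
(B_i-\pi_i(q))^+,\qquad\text{where }t^+=\max\{t,0\}.
\]
Call $h_i=V_i(q)$ her \emph{score}, and let $h^*_S$ be the largest score in $S$, with $h^*_\emptyset=0$.

\begin{lemm}\label{le:menu}
Suppose that $\pi_i$ does not depend on the declaration of $i$, and that $B_i$ does not depend on her values and is nondecreasing in $R'_i$. If each buyer is given an option that is best for her declared values, then the mechanism is strategy-proof and individually rational. Moreover, a buyer who receives a positive buyout has $h_i\le B_i$.
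\end{lemm}

We next define the quantity that links buyouts to revenue. Fix $\kappa\ge1$. A path from $s$ is \emph{$i$-low} if every buyer $j\ne i$ on it satisfies $\kappa h_j<h^*_{I\setminus\{i\}}$. Let $\rho_i$ be the largest score of a buyer other than $i$ on an $i$-low path, or $0$ if there is none. It can be found by one graph search.

\begin{lemm}\label{le:low}
\begin{itemize}
\item[(a)] The number $\rho_i$ does not depend on the values of $i$ and is nondecreasing in $R'_i$. If $\rho_i>0$, then $\kappa\rho_i<h^*_I$.
\item[(b)] If $h_i\le\rho_i$, then every $j\in I$ with $\kappa h_j\ge h^*_I$ satisfies $h^*_{N_{-j}}\ge\rho_i$.
\end{itemize}
\end{lemm}
\begin{proof}
See Appendix A.2 for both lemmas.
\end{proof}

Our first mechanism has a parameter $c\ge1$. Take $q=1$ and $\kappa=c$, so that $h_i=v_{i,1}$. Write $i\succ j$ if $h_i>h_j$, or if $h_i=h_j$ and $i<j$. By induction on the distance from $s$, call an informed buyer $i$ a \emph{record} if
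\begin{itemize}
\item $h_i>0$ and $i\succ j$ for all $j\in N_{-i}$, and
\item $h_i>ch_j$ for every record $j$ that is critical for $i$.
\end{itemize}
Let $C_i$ be the set of records critical for $i$, and put
\[
\pi_i=\max\bigl\{h^*_{N_{-i}},\;c\,h^*_{C_i}\bigr\},\qquad
B_i=\begin{cases}h^*_{I\setminus\{i\}}/c&\text{if }k=1,\\ \rho_i/c^{k-1}&\text{if }k\ge2.\end{cases}
\]
Each record with $h_i\ge B_i$ gets one item and pays $\pi_i$. Every other informed buyer receives $(B_i-\pi_i)^+$. We call this the \emph{$c$-record mechanism}.

For example, let $k=2$ and $c=4$, and let the network be a path with scores $0,0,1,5,25$. The last three buyers are records, with prices $0$, $4$, and $20$. The first three buyers have $\rho_i=5$ and receive $5/4$ each. The last two buy the items, and their payments cover these buyouts.

\begin{theo}\label{th:record}
The $c$-record mechanism is feasible, strategy-proof, individually rational, $\frac1{ck}$-efficient, and $\bigl(1-\frac1{kc^k}\bigr)$-WBB. If $k\ge2$, its revenue is nonnegative at every profile in which no buyer has more than $c^{k-1}$ critical buyers. In particular, it is WBB if $k\ge2$ and $c^{k-1}\ge n-1$.
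\end{theo}
\begin{proof}
See Appendix A.3.
\end{proof}

For $k=1$ we recover the guarantee of the $\alpha$-APG mechanism, and Proposition~\ref{pr:one} gives $\alpha^*(n,1,\beta)=1-\beta$. For $k=2$ we get a WBB mechanism that is $\frac1{2(n-1)}$-efficient.

\section{Mechanism for many items}\label{sec:many}

We first correct Theorem~2 of \citet{takanashi2019}, which states that no strategy-proof mechanism is more than $\lfloor\sqrt k\rfloor/k$-efficient. The VCG mechanism is a counterexample for every $k\ge2$. Its truthfulness on networks is well known; see \citet{guo2025} for buyers who each want one item. It chooses an optimal allocation among the informed buyers and charges
\[
p_i=\OPT(N_{-i})-\sum_{j\ne i}V_j(f_j).
\]
The utility of $i$ is the surplus of the chosen allocation, computed with her true values, minus a term that she cannot influence. By telling the truth and inviting everyone, she has that surplus maximized over the largest possible set of allocations. So the mechanism is strategy-proof and $1$-efficient. The proof of the claimed bound assumes that a buyer's threshold for further items cannot rise with the bids that she brings in. In fact a reward can offset such a rise.

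A limit on the deficit limits these rewards, and this yields a valid bound. For real $m\ge1$ and $L\ge1$, define
\begin{equation}\label{eq:phi}
\Phi_m(L)=1+m\bigl(L^{1/m}-1\bigr)=1+\int_0^{\ln L}e^{t/m}\,dt.
\end{equation}
Thus $\Phi_m(L)$ is nonincreasing in $m$, and $1+\ln L\le\Phi_m(L)\le mL^{1/m}$. Its order is $mL^{1/m}$ for $m\le1+\ln L$, and $1+\ln L$ for larger $m$.

\begin{theo}\label{th:upper}
Let $L=\min\{n,1/(1-\beta)\}$, with $L=n$ if $\beta=1$. Every strategy-proof, individually rational, $\beta$-WBB, $\alpha$-efficient mechanism satisfies $\alpha\le2^{18}/\Phi_k(L)$.
\end{theo}
\begin{proof}
See Appendix A.4.
\end{proof}

The proof uses only a path and buyers who invite either their successor or nobody. We have not tried to optimize the constant.

The record mechanism sells at most one item to each buyer, which costs a factor $k$. When $k$ is large, we sell up to $q$ items to each, for an integer $q\ge1$. Let $q_0=\lceil q/n\rceil$, and let $w(S)$ be the sum of the $q$ largest marginal values in $S$. Number the informed buyers in APG order and put $W_0=0$. In this order, let $x_i$ be the smallest maximizer of
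\[
V_i(x)-\frac xq\,W_{i-1}\qquad\text{over }x\in\{0\}\cup\{q_0,\dots,q\}.
\]
Let $U_i\ge0$ be the maximum, and put $W_i=W_{i-1}+V_i(x_i)$. We call $x_i$ the \emph{order} of buyer $i$. The unit price $W_{i-1}/q$ grows by a factor of at least $2^{x_i/q}$ with each order. The actual prices include a fee:
\[
\pi_i(x)=\frac xq\,W_{i-1}+(F_i-W_{i-1})^+\quad(q_0\le x\le q),\qquad F_i=\frac{h^*_{N_{-i}}}{12}.
\]
Buyer $i$ gets $x_i$ items at price $\pi_i(x_i)$ if
\begin{equation}\label{eq:win}
x_i>0\quad\text{and}\quad W_{i-1}+U_i\ge\max\{F_i,B_i\}.
\end{equation}
Otherwise she receives $(B_i-\pi_i(q))^+$. Note that $W_i$ counts every order, whether or not it is filled. We call this the \emph{doubling APG mechanism}. It remains to choose the buyout levels.

\begin{theo}\label{th:double}
In each of the following cases, the doubling APG mechanism is feasible, strategy-proof, individually rational, and $\frac q{6k}$-efficient.
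\begin{itemize}
\item[(a)] Let $L\ge1$, $q(7+\log_2L)\le k$, and $B_i=w(I\setminus\{i\})/(12L)$. Then it is also $(1-1/L)$-WBB.
\item[(b)] Let $q(9+5\log_2n)\le k$ and $B_i=\rho_i/(12n^2)$, with $\kappa=6n$. Then it is also WBB.
\end{itemize}
\end{theo}
\begin{proof}
See Appendix A.5.
\end{proof}

Both mechanisms run in time polynomial in $n$ and $k$, and neither uses $v^*$. Together with Theorem~\ref{th:upper}, they give our main result.

\begin{theo}\label{th:main}
Let $n\ge2$, $k\ge1$, $\beta\in[0,1]$, and $L=\min\{n,1/(1-\beta)\}$. If $\beta\le1-1/n$ or $k(k-1)\ge\ln n$, then
\[
\frac1{300\,\Phi_k(L)}\le\alpha^*(n,k,\beta)\le\frac{2^{18}}{\Phi_k(L)}.
\]
If $\beta>1-1/n$ and $k\ge2$, then
\[
\frac1{108\,\Phi_{k-1}(n)}\le\alpha^*(n,k,\beta)\le\frac{2^{18}}{\Phi_k(n)}.
\]
\end{theo}
\begin{proof}
See Appendix A.6.
\end{proof}

We can now compare with the GAPG mechanism. Put $n_k=\lfloor\sqrt k\rfloor$ and let $n\ge2\sqrt k$. Consider a path on which the last $n_k$ buyers value every item at $v^*$ and the others have value zero. GAPG collects nothing and pays $n_kv^*$ to each of $n-n_k$ buyers. So it is $\beta$-WBB only if $1-\beta\ge1/(4\sqrt k)$. For large $k$, Theorem~\ref{th:double}(a) with $L=4\sqrt k$ meets this budget with efficiency $\Omega(1/\log k)$. Alternatively, it matches the efficiency of GAPG with $1-\beta=2^{-\Omega(\sqrt k)}$.

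\section{Concluding Remarks}

The conflict between efficiency and the budget in deterministic truthful auctions via a social network is sharpest for a single item. With two or more items and decreasing marginal utility, a seller who may leave items unsold can guarantee a positive fraction of the optimal surplus without a deficit. We found the best fraction up to absolute constants when $\beta\le1-1/n$ or $k(k-1)\ge\ln n$.

One range is left open. For fixed $k\ge2$ and no deficit, the best efficiency lies between the orders $n^{-1/(k-1)}$ and $n^{-1/k}$, and we do not know the exponent. The absolute constants are also far apart. Finally, by Proposition~\ref{pr:one}(b), a seller who must allocate every item needs some deficit to obtain any guarantee. It would be interesting to know how much.

\appendix
\section{Appendix}

\subsection{The proof of Proposition \ref{pr:one}}

Let $\alpha>0$, and take the path $s\to1\to\dots\to n$. Suppose that all buyers before $i$ have value zero. If $i$ declares $(\varepsilon,0,\dots,0)$ with $\varepsilon>0$ and invites nobody, then efficiency gives her an item, and individual rationality limits her payment to $\varepsilon$. Letting $\varepsilon\to0$, we see that her truthful utility is at least $v_{i,1}$.

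In the \emph{base profile}, buyer $n$ has values $(v^*,0,\dots,0)$ and all others have value zero. The surplus is at most $v^*$, and the utility of buyer $n$ is at least $v^*$. Revenue equals surplus minus total utility. Hence the deficit is at least the total utility of buyers $1,\dots,n-1$.

(a) Change the value of one buyer $i<n$ to $t\in(0,\alpha v^*)$. The item must go to buyer $n$. Since $i$ has utility at least $t$, she is paid at least $t$. She can make the same declaration when her value is zero, so her utility in the base profile is at least $t$. Letting $t\to\alpha v^*$ shows that the deficit is at least $(n-1)\alpha v^*$.

(b) Change all marginal values of buyer $1$ to $t\in(0,\alpha v^*/k)$. By declaring zero and inviting nobody, she gets all $k$ items and pays at most zero. So her truthful utility is at least $kt$. When she is truthful, efficiency requires that buyer $n$ get an item. Hence buyer $1$ gets at most $k-1$ items and is paid at least $t$. As in (a), her utility in the base profile is at least $t>0$, which contradicts WBB. \qed

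\subsection{The proofs of Lemmas \ref{le:menu} and \ref{le:low}}

For Lemma~\ref{le:menu}, fix the other declarations and $R'_i$. The options of $i$ do not depend on her declared values, and the truth gives her a best one. Enlarging $R'_i$ leaves the prices unchanged and does not lower the buyout. This proves strategy-proofness. The buyout is nonnegative, which proves individual rationality. A buyer who receives a positive buyout weakly prefers it to buying $q$ items. Thus $h_i-\pi_i(q)\le B_i-\pi_i(q)$.

For Lemma~\ref{le:low}(a), the definition of $\rho_i$ does not involve $h_i$. Enlarging $R'_i$ adds edges and does not lower $h^*_{I\setminus\{i\}}$, so every $i$-low path remains $i$-low. The inequality is immediate from the definition.

For (b), we may assume $\rho_i>0$. Take an $i$-low path to a buyer with score $\rho_i$. Every buyer $t$ on it has $\kappa h_t<h^*_I$. This includes $i$ if she is on the path, because $h_i\le\rho_i$. So the path avoids $j$, and its last buyer belongs to $N_{-j}$. \qed

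\subsection{The proof of Theorem \ref{th:record}}

\emph{Incentives.} A simple path to $i$ uses no edge leaving $i$. So the set of buyers critical for $i$ does not depend on her declaration. Let $j$ be one of them. Neither a path that avoids $j$ nor a simple path that ends at $j$ visits $i$. Hence $N_{-j}$, the scores in it, and the set of buyers critical for $j$ do not depend on the declaration of $i$. The buyers critical for $j$ are also critical for $i$. By induction on distance, whether $j$ is a record does not depend on the declaration of $i$. Therefore neither does $\pi_i$.

The level $B_i$ satisfies the conditions of Lemma~\ref{le:menu}, by Lemma~\ref{le:low}(a) if $k\ge2$ and directly if $k=1$. A record has $h_i\ge\pi_i$, and any other buyer has $h_i\le\pi_i$. Thus winners have $h_i\ge\max\{\pi_i,B_i\}$, and all others have $h_i\le\max\{\pi_i,B_i\}$. Everyone gets a best option, and Lemma~\ref{le:menu} applies.

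\emph{Feasibility.} If $i\succ j$ are records, then $i\notin N_{-j}$. So $j$ is critical for $i$, and $h_i>ch_j$. Suppose that there are $k+1$ winners $r_0,\dots,r_k$, listed by increasing score. Then $h_{r_{t+1}}>ch_{r_t}$ for each $t<k$.

If $k=1$, then $B_{r_0}\ge h_{r_1}/c>h_{r_0}$, a contradiction. If $k\ge2$, take a simple path to $r_{k-1}$. Its other buyers lie in $N_{-r_{k-1}}$, so every score on it is at most $h_{r_{k-1}}<h_{r_k}/c$. The path is therefore $r_0$-low. Since $r_{k-1}\ne r_0$, we obtain $B_{r_0}\ge h_{r_{k-1}}/c^{k-1}>h_{r_0}$, again a contradiction.

\emph{Efficiency.} If $h^*_I=0$, all values and payments vanish. Otherwise let $t$ be the $\succ$-largest informed buyer. Either $t$ is a record, or some record critical for $t$ has score at least $h_t/c$. In both cases there is a record $j$ with $ch_j\ge h^*_I$. Every buyout level is at most $h^*_I/c^k$, so $j$ wins. Since $\OPT(I)\le kh^*_I$, the mechanism is $\frac1{ck}$-efficient.

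\emph{Budget.} At most $n-1$ buyers are paid, each at most $v^*/c^k$. This gives the stated value of $\beta$.

Now let $k\ge2$, and let $i$ receive a positive buyout. Then $\pi_i<B_i$ and $h_i\le B_i\le\rho_i<h_t$. It follows that $t\ne i$ and $t\notin N_{-i}$, so $i$ is critical for $t$. Also, Lemma~\ref{le:low}(b) shows that the winner $j$ pays
\[
\pi_j\ge h^*_{N_{-j}}\ge\rho_i=c^{k-1}B_i.
\]
Thus each buyout is at most $\pi_j/c^{k-1}$. If $t$ has at most $c^{k-1}$ critical buyers, the payment of $j$ covers all buyouts. \qed

\subsection{The proof of Theorem \ref{th:upper}}

Normalize $v^*=1$, let $0<\alpha\le1$, and put
\[
g=\lceil\alpha k/2\rceil,\quad K=\frac kg,\quad M=\min\{k,2K\},\quad T=\lfloor M\rfloor+1,\quad r=1+\frac{16}{\alpha K}.
\]
Then $1\le K\le2/\alpha$, $K\le M$, and $T\le3K$. We will show that
\begin{equation}\label{eq:claim}
L<16\,T^2K\,32^Kr^M.
\end{equation}
This implies the theorem. Indeed, $16T^2K\le144K^3\le144^K$, so \eqref{eq:claim} gives $L<(4608r)^M$. Hence
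\[
\Phi_k(L)\le\Phi_M(L)\le ML^{1/M}\le4608\,Mr\le4608\Bigl(2K+\frac{32}\alpha\Bigr)\le\frac{4608\cdot36}\alpha<\frac{2^{18}}\alpha.
\]

Suppose that \eqref{eq:claim} fails. Then $n\ge L\ge T$. Take the path $s\to1\to\dots\to n$ and mark $T$ consecutive blocks on it, each with $\lfloor n/T\rfloor\ge n/(2T)$ buyers. At any truthful profile, every utility is nonnegative, and the total utility is surplus minus revenue. This total is at most
\begin{equation}\label{eq:total}
k+(1-\beta)(n-1)k\le2nk/L.
\end{equation}

\emph{Step 1: a family of profiles.} A \emph{pattern} is a sequence $y=(y_1,\dots,y_J)$ of integers in $[1,K]$ such that
\[
\sum_{j<J}\lceil gy_j/2\rceil\le k<\sum_{j\le J}\lceil gy_j/2\rceil.
\]
The left inequality gives $J-1\le k$ and $\sum_{j<J}y_j\le2K$. Hence $J-1\le M$, $J\le T$, and $\sum_{j\le J}y_j\le3K$. There are fewer than $2^{3K}=8^K$ nonempty sequences of positive integers with sum at most $3K$, so there are fewer than $8^K$ patterns. Define
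\[
a_1=\frac1{8\cdot4^Kr^M},\qquad a_{j+1}=a_j\Bigl(1+\frac{16gy_j}{\alpha k}\Bigr).
\]
Since $a_{j+1}\le a_jr2^{y_j}$, we have $8a_j\le1$ for all $j\le J$. Let $\nu_j$ be the valuation whose first $gy_j$ marginal values equal $8a_j$ and whose others are zero. The total value of $\nu_1,\dots,\nu_{j-1}$ telescopes:
\begin{equation}\label{eq:tel}
\sum_{t<j}8a_tgy_t=\frac{\alpha k}2(a_j-a_1)<\frac{\alpha k}2\,a_j.
\end{equation}
Given buyers $i_1,\dots,i_T$, one from each block, let $\theta(y)$ be the truthful profile in which $i_j$ has valuation $\nu_j$ for $j\le J$ and everyone else has value zero.

\emph{Step 2: buyers with small rewards.} Let $d_j(y)$ be the utility of $i_j$ at the truthful profile obtained from $\theta(y)$ by resetting her values to zero. Choose $i_1,\dots,i_T$ independently and uniformly from their blocks. For fixed $y$ and fixed choices in the other blocks, the reset profile does not depend on $i_j$. By \eqref{eq:total}, the expectation of $d_j(y)$ is at most $4Tk/L$.

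Sum over all patterns $y$ and all $j\le J$. The terms are nonnegative, so some choice of $i_1,\dots,i_T$ satisfies
\begin{equation}\label{eq:small}
d_j(y)\le\frac{8^K\cdot4T^2k}L\le2ga_1\qquad\text{for all patterns }y\text{ and all }j\le J.
\end{equation}
The second inequality is the negation of \eqref{eq:claim}. Fix this choice.

\emph{Step 3: choosing the pattern.} Suppose that $y_1,\dots,y_{j-1}$ have been chosen and $\sum_{t<j}\lceil gy_t/2\rceil\le k$. As in Step 1, $j\le T$ and $8a_j\le1$. Consider the following \emph{test profile}. For $t<j$, buyer $i_t$ declares $\nu_t$. The other buyers before $i_j$ declare zero, and all buyers before $i_j$ invite their successors. Buyer $i_j$ declares $a_j$ for each of the $k$ items and invites nobody.

Let $x$ be the number of items she gets. The optimal surplus is at least $ka_j$, so efficiency and \eqref{eq:tel} give $x\ge\alpha k/2$. Since $x$ is an integer, $x\ge g$. Put $y_j=\lfloor x/g\rfloor\in[1,K]$. By individual rationality, her payment is at most $xa_j\le2gy_ja_j$. Continue until $\sum_{t\le j}\lceil gy_t/2\rceil$ exceeds $k$. The result is a pattern $y$.

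\emph{Step 4: too many items.} At $\theta(y)$, let $i_j$ get $z_j$ items and pay $p$. By deviating she can produce her test profile, because all later buyers then become uninformed. This gives her at least $gy_j$ items at a price of at most $2gy_ja_j$. Strategy-proofness yields
\[
8a_jz_j-p\ge8gy_ja_j-2gy_ja_j=6gy_ja_j.
\]
If her values were zero, she could declare $\nu_j$ and obtain utility $-p$. So \eqref{eq:small} gives $-p\le d_j(y)\le2gy_ja_j$. Therefore $z_j\ge gy_j/2$, and by integrality $z_j\ge\lceil gy_j/2\rceil$. Summing over $j\le J$ shows that more than $k$ items are allocated at $\theta(y)$. This contradiction proves \eqref{eq:claim}. \qed

\subsection{The proof of Theorem \ref{th:double}}

Write $w=w(I)$ and $W=W_{|I|}$. If $w=0$, all values and payments vanish, so in the parts on efficiency, feasibility, and budget we assume $w>0$. In both cases of the theorem, $F_i\le w/12$ and $B_i\le w/12$. The quantity $q$ is available, and $V_i(x_i)=U_i+x_iW_{i-1}/q$. Hence
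\begin{equation}\label{eq:basic}
h_i\le W_{i-1}+U_i\le W_i\le2(W_{i-1}+U_i).
\end{equation}
Since $1+t\ge2^t$ on $[0,1]$, we also have $W_i\ge2^{x_i/q}W_{i-1}$. Therefore
\begin{equation}\label{eq:grow}
\sum_{i<t\le j}x_t\le q\log_2\frac{W_j}{W_i}\qquad\text{whenever }i\le j\text{ and }W_i>0.
\end{equation}

\emph{Incentives.} The number $W_{i-1}$ depends only on the values and the order of the buyers before $i$. The number $F_i$ depends only on the values in $N_{-i}$. So $\pi_i$ does not depend on the declaration of $i$. Both choices of $B_i$ satisfy the conditions of Lemma~\ref{le:menu}.

Note that $\pi_i(q)=\max\{W_{i-1},F_i\}$. If $x_i=0$, no purchase gives positive utility, and the buyout is a best option. If $x_i>0$, the best purchase is $x_i$, with utility $W_{i-1}+U_i-\pi_i(q)$. This is at least $(B_i-\pi_i(q))^+$ exactly when \eqref{eq:win} holds. So Lemma~\ref{le:menu} applies.

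\emph{Efficiency.} Let $(z_i)$ be an optimal allocation of $q$ items. If $z_i\ge1$, buyer $i$ could have ordered $\max\{z_i,q_0\}\le z_i+q_0-1$ items. Thus, for every $i$,
\[
V_i(z_i)\le U_i+(z_i+q_0-1)\frac Wq.
\]
We have $\sum_iU_i\le W$ and $n(q_0-1)<q$. Summing gives $w\le3W$.

If a positive order of buyer $i$ is not filled, then \eqref{eq:win} and \eqref{eq:basic} give $W_i<w/6$. Applying this to the last such buyer shows that the unfilled orders have total value at most $w/6$. The surplus is therefore at least
\begin{equation}\label{eq:surplus}
W-\frac w6\ge\frac w6\ge\frac q{6k}\OPT(I).
\end{equation}
In particular there is a winner.

\emph{Feasibility.} Let $i$ be the first winner. Then $W_i>0$, and $W_i\ge B_i$ by \eqref{eq:win} and \eqref{eq:basic}. It suffices to bound the total of the orders of $i$ and all later buyers. If $i$ is the only informed buyer with a positive value, this total is at most $q$, so assume otherwise.

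In case (a), put $w'=w(I\setminus\{i\})>0$. Then $W_i\ge w'/(12L)$. Divide the buyers $t>i$ into three groups.
\begin{itemize}
\item Those with $W_t\le w'$ order at most $q\log_2(12L)$ items in total, by \eqref{eq:grow}.
\item At most one has $W_{t-1}\le w'<W_t$, and she orders at most $q$ items.
\item Those with $W_{t-1}>w'$ order fewer than $q$ items in total. Indeed, the items they order have average value greater than $w'/q$, whereas any $q$ or more marginal values in $I\setminus\{i\}$ have average at most $w'/q$.
\end{itemize}
Including the order of $i$, the total is at most $q(3+\log_2(12L))\le q(7+\log_2L)\le k$.

In case (b), put $\sigma=h^*_{I\setminus\{i\}}$, and let $j$ be the first buyer other than $i$ with $6nh_j\ge\sigma$. If $t<j$ and $t\ne i$, a shortest path to $t$ contains only buyers before $j$, so it is $i$-low. Hence $h_t\le\rho_i=12n^2B_i\le12n^2W_i$. If $j>i$, it follows that
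\[
W_{j-1}\le W_i+12n^3W_i\le13n^3W_i.
\]
Next put $\ell=\max\{i,j\}$. By \eqref{eq:basic}, $W_\ell\ge h_j\ge\sigma/(6n)$, and so
\[
W\le W_\ell+n\sigma\le7n^2W_\ell.
\]
Apply \eqref{eq:grow} to the buyers strictly between $i$ and $\ell$, if there are any, and to the buyers after $\ell$. Buyers $i$ and $\ell$ order at most $2q$ items. The total is at most
\[
q\bigl(2+\log_2(13n^3)+\log_2(7n^2)\bigr)\le q(9+5\log_2n)\le k.
\]

\emph{Budget.} Winners pay nonnegative amounts. In case (a), at most $n-1$ buyers are paid, each at most $w/(12L)\le kv^*/L$. So the mechanism is $(1-1/L)$-WBB.

In case (b), \eqref{eq:surplus} provides a winner $j$ with $h_j\ge w/(6n)\ge h^*_I/\kappa$. Let $i$ be any buyer who receives a positive buyout. By Lemma~\ref{le:menu}, $h_i\le B_i\le\rho_i$. Lemma~\ref{le:low}(b) then gives $F_j\ge\rho_i/12$. Since $q/n\le x_j\le q$,
\[
\pi_j(x_j)\ge\frac{x_j}q\,\pi_j(q)\ge\frac{F_j}n\ge\frac{\rho_i}{12n}=nB_i.
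\]
Each buyout is thus at most $\pi_j(x_j)/n$, and the payment of $j$ covers all of them. \qed

\subsection{The proof of Theorem \ref{th:main}}

The upper bounds are Theorem~\ref{th:upper}.

Suppose first that $\beta\le1-1/n$, so that $L=1/(1-\beta)$. Put $m=7+\log_2L$. By \eqref{eq:phi}, $m\le7\Phi_k(L)$. If $k\ge m$, use Theorem~\ref{th:double}(a) with $q=\lfloor k/m\rfloor\ge k/(2m)$. The efficiency is at least $1/(12m)\ge1/(84\Phi_k(L))$. If $k<m$, use Theorem~\ref{th:record} with $c=L^{1/k}$. That mechanism is $\beta$-WBB, and $ck=\Phi_k(L)+k-1\le8\Phi_k(L)$.

Suppose next that $\beta>1-1/n$ and $k\ge2$, so that $L=n$. Put $m=9+5\log_2n\le9\Phi_{k-1}(n)$. If $k\ge m$, Theorem~\ref{th:double}(b) with $q=\lfloor k/m\rfloor$ gives a WBB mechanism with efficiency at least $1/(12m)\ge1/(108\Phi_{k-1}(n))$. If $k<m$, Theorem~\ref{th:record} with $c=n^{1/(k-1)}$ gives a WBB mechanism, and
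\[
ck\le2(k-1)c=2\bigl(\Phi_{k-1}(n)+k-2\bigr)\le20\,\Phi_{k-1}(n).
\]

Finally, if $k(k-1)\ge\ln n$, then $k\ge2$, and the integral in \eqref{eq:phi} gives
\[
\Phi_{k-1}(n)\le n^{1/(k(k-1))}\Phi_k(n)\le e\,\Phi_k(n).
\]
Since $108e<300$, the first lower bound of the theorem holds in this case too. \qed

\end{document}
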